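# Frequency Principle Reversed: Shallow Sigmoid Networks with Small Output Scale Can Fit High Frequencies First

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frequency Principle (F-Principle) states that neural networks often fit low frequencies before high ones. Xu et al. (2019) explain it by an inequality between gradients of a one-hidden-layer tanh network with small input weights. We show that such an inequality need not govern the order of fitting. We train all parameters by gradient flow on the mean squared error over evenly spaced 1-d samples. The width is $m$ and the output is scaled by $1/(\gamma m)$, where $\gamma$ is sufficiently large. For a sine wave with one outlier, every frequency $k\ge2$ is fitted in time $O(1)$, while the much stronger frequency $1$ stays almost unfitted until time $\exp(c\gamma^2)$. This holds uniformly in $m$ when the units start in a fixed compact subset of an open set of full measure. For fixed $m\ge2$ and almost every initialization, the loss plateau ends at time $\exp(d^2\gamma^2(\log\gamma+O(1)))$, where $d$ is the sample spacing. For an entire sigmoid whose spectrum decays faster than that of tanh, the reversal lasts forever.

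## 1 Introduction

The order in which a network fits the components of its target is a basic question about training. Xu et al. (2019) observed that this order often runs from low to high frequency. For a one-hidden-layer tanh network they proved a supporting theorem. For all but a fraction $Ce^{-c/\delta}$ of the input weights in a ball $B_\delta$, a lower frequency contributes more than a higher one to every gradient component. They also gave a filtering test by which the principle can be confirmed or falsified.

Their theorem concerns one instant. We ask whether it extends to the order of fitting on the training samples, and find that it does not:

> *A one-hidden-layer tanh network with a small output scale can fit every higher frequency exponentially long before it fits the lowest nonzero one.*

For example, sample $1+\frac12\sin x$ at $n$ evenly spaced points of a period, starting at $-\pi/n$, and subtract $2$ from the first label. (For exact formulas we also shift all labels by $O(n^{-2})$.) Frequency $1$ has amplitude at least $1/4$, and every higher frequency has amplitude $2/n$. The network learns the constant and the outlier, and then leaves the sine wave unfitted.

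Our contributions are as follows. They concern gradient flow with one hidden layer, 1-d input, and output scale $1/(\gamma m)$ with $\gamma$ large.

1. We construct targets for which a prescribed set of nonzero frequencies below the Nyquist frequency, of size small compared with $n$, stays almost unfitted while all other nonzero frequencies converge (Theorem 1). In the example above, the filtering test fails at every nontrivial cutoff $k_0\ge1$. This can happen even when frequency $1$ dominates every initial gradient component (Proposition 1).

2. For a class of targets with one sign change, we bound the duration of the plateau from below in terms of the tail of the activation (Theorem 2). The bound is exponential in $\gamma^2$ for tanh, doubly exponential for erf, and infinite when $\sigma'(u)\propto e^{-u^4}$.

3. For tanh, fixed width $m\ge2$ and almost every initialization, we determine the logarithm of the duration, including its leading constant (Theorem 3).

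## 2 Frequency Principle on a grid

### 2.1 Examination methods

Let $\xi>0$. The input set $X$ consists of $n$ consecutive odd multiples of $\xi$, including $-\xi$ and $\xi$. Its spacing is $d=2\xi$. For functions on $X$, put $\langle u,v\rangle=\frac1n\sum_{x\in X}u(x)v(x)$. We write $\|\cdot\|$ for the corresponding norm and $\|\cdot\|_\infty$ for the maximum norm on $X$.

When $\xi=\pi/n$, the discrete Fourier transform is $\hat u(k)=\frac1n\sum_x u(x)e^{-\mathrm ikx}$, for integers $-n/2<k\le n/2$. For a target $f$ and an output $h$, we use the two measures of Xu et al. The first is the relative error at one frequency,
$$\Delta_F(k)=|\hat h(k)-\hat f(k)|\,/\,|\hat f(k)|.$$
The second uses the projection $\Pi$ onto the frequencies $|k|\le k_0$:
$$e_{\rm low}=\frac{\|\Pi(h-f)\|}{\|\Pi f\|},\qquad e_{\rm high}=\frac{\|(I-\Pi)(h-f)\|}{\|(I-\Pi)f\|}.$$
Their filtering test asks that $e_{\rm low}<e_{\rm high}$ during training.

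### 2.2 Network and training

By a *sigmoid* we mean a smooth odd function $\sigma$ with $\sigma(+\infty)=1$ whose derivative is positive and log-concave. Both tanh and erf qualify. With $\theta_j=(a_j,w_j,b_j)$, we consider
$$h(x)=\frac1{\gamma m}\sum_{j=1}^m a_j\sigma(w_jx+b_j),\qquad L=\tfrac12\|h-f\|^2,\qquad \dot\theta=-\gamma^2m\,\nabla L. \tag{1}$$
The factor $\gamma^2m$ only sets the unit of time. Large $\gamma$ is the "ultra-rich" regime of Atanasov et al. (2025). Up to the unit of time, (1) is the same as training the unscaled network $\sum_ja_j\sigma(w_jx+b_j)$ on the target $\gamma mf$. All relative errors are unchanged by this rescaling.

### 2.3 Targets and initial parameters

Let $s(x)=\operatorname{sign}x$. We study targets satisfying
$$sf>0\ \text{ on }X,\qquad \langle f,s\rangle=1,\qquad |f(\pm\xi)|>1. \tag{H}$$
Thus the labels change sign once, their mean magnitude is normalized to one, and the two labels next to the sign change exceed this mean. We write
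$$g=f-s,\qquad\text{so that}\qquad\langle g,s\rangle=0.$$

Let $\varphi(w,b)=\langle f,\sigma(wx+b)\rangle$ and $F(a,w,b)=a\varphi(w,b)$. The *single-unit flow* on $\mathbb R^3$ is
$$d\theta/d\tau=\nabla F(\theta). \tag{2}$$
Let $U$ be the set of starting points from which $F$ eventually becomes positive. It depends on neither $m$ nor $\gamma$.

By Lemma 1 in Appendix A, $U$ is open, has full Lebesgue measure, and contains every point with $a\ne0$ and $F\ge0$. For instance, $\{1\le|a|\le2,\ |w|\le\delta,\ |b|\le\delta\}$ is a compact subset of $U$ for small $\delta$. At any fixed width, a Gaussian initialization lies in a suitable compact subset of $U$ with probability as close to one as desired.

## 3 Reversed F-Principle for a target with one outlier

Let $n\ge5$, $\xi=\pi/n$ and $X=\{-\xi,\xi,3\xi,\dots,(2n-3)\xi\}$. Then $s$ equals $1$ except at the first sample. For a nonempty set $S$ of integers in $[1,n/2)$, define
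$$\psi(x)=\frac1{2|S|}\sum_{k\in S}\sin kx,\qquad f=s+\psi-\frac{2\psi(\xi)}{n-2}. \tag{3}$$
This target satisfies (H). All proofs are in the appendices.

**Theorem 1.** *Let $\sigma=\tanh$ and let $f$ be given by (3). For every compact $K\subset U$ and every $\varepsilon>0$, there are $c,\gamma_0>0$ with the following property. For every width $m$, every $\gamma\ge\gamma_0$, every initialization with all $\theta_j(0)\in K$, and all $0\le t\le\exp(c\gamma^2)$,*
$$\Delta_F(k)\le e^{-t}+\varepsilon\quad(1\le k\le n/2,\ k\notin S),\qquad \Delta_F(k)\ge1-\frac{8|S|}n-\varepsilon\quad(k\in S).$$
*If $S=\{1\}$, then at the same times and for every cutoff $1\le k_0<\lfloor n/2\rfloor$,*
$$e_{\rm high}\le e^{-t}+\varepsilon,\qquad e_{\rm low}\ge\tfrac13-\varepsilon.$$

Lack of capacity is not the cause, since $n$ steep units can interpolate any labels on $X$. Nor is the initial gradient unfavorable to the low frequency. Write $L(k)=\frac12|\hat h(k)-\hat f(k)|^2$ and $W=(w_1,\dots,w_m)$, and let $B_\delta$ be the ball of radius $\delta$ about $0$ in $\mathbb R^m$.

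**Proposition 1.** *Let $\sigma=\tanh$, $n\ge18$, and let $f$ be given by (3) with $S=\{1\}$. Fix $m$ and numbers $a_j,b_j$ with $a_jb_j>0$. For sufficiently small $\delta$, the units with $W\in B_\delta$ all lie in one compact subset of $U$. Moreover, for every $\gamma\ge1$ and every $W\in B_\delta$ with no zero entry,*
$$\left|\frac{\partial L(1)}{\partial\vartheta}\right|>\left|\frac{\partial L(k)}{\partial\vartheta}\right|\qquad\text{for all }\vartheta\in\{a_j,w_j,b_j\}_{j\le m}\text{ and }2\le k\le n/2.$$

So the discrete form of the gradient inequality of Xu et al. holds for almost every $W\in B_\delta$. Yet for large $\gamma$ the order of fitting is reversed for every $W\in B_\delta$.

## 4 How long the reversal lasts

The mechanism has two stages. While the output is still small, each unit follows (2) and saturates to the sign pattern $s$ of the labels. The output then grows along $s$. The last condition in (H) makes the residual push every unit further into saturation, so no unit is available to fit $g$.

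The duration depends on the tail of the activation through
$$J(u)=\frac{1-\sigma(u)}{\sigma'(u)},\qquad \Psi(u)=\int_0^uJ(v)\,dv.$$

**Theorem 2.** *Let $\sigma$ be a sigmoid and let $f$ satisfy (H). For every compact $K\subset U$ and every $\varepsilon>0$, there are $c,\gamma_0>0$ such that, for every $m$, every $\gamma\ge\gamma_0$ and every initialization with all $\theta_j(0)\in K$,*
$$\|h-(1-e^{-t})s\|_\infty\le\varepsilon \tag{4}$$
*for $0\le t<T$, where*
$$T=\begin{cases}c\,/\,\sigma'\big(\Psi^{-1}(c\gamma^2)\big),&\Psi(\infty)=\infty,\\ \infty,&\Psi(\infty)<\infty.\end{cases}$$

After decreasing $c$, this gives the following bounds.

| Activation | Bound for $u>0$ | (4) holds at least until |
|---|---|---|
| tanh | $J(u)\le1$ | $\exp(c\gamma^2)$ |
| erf | $J(u)\le1/(2u)$ | $\exp(\exp(c\gamma^2))$ |
| $\sigma'(u)\propto e^{-u^4}$ | $J(u)\le1/(4u^3)$ | $\infty$ |

The proof of Theorem 1 uses only (4). Its conclusions therefore hold for each of these activations up to the time shown.

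For tanh the plateau does end. Small differences between the output weights grow slowly, until one weight changes sign and its unit leaves saturation.

**Theorem 3.** *Let $\sigma=\tanh$, let $f$ satisfy (H), and fix $m\ge2$. For almost every initialization in $\mathbb R^{3m}$ and every $\varepsilon>0$, there are $C,\kappa,\gamma_0>0$ such that the following holds for $\gamma\ge\gamma_0$. Put*
$$T_\pm=\exp\big(4\xi^2\gamma^2(\log\gamma\pm C)\big).$$
*For $t\le T_-$, (4) holds and $L>\frac12\|g\|^2$. For $t\ge T_+$, we have $L\le\frac12\|g\|^2-\kappa$.*

## 5 Discussions

The F-Principle is commonly attributed to the decay of the activation's spectrum. The Fourier transform of $\tanh'$ decays exponentially, and that of $e^{-u^4}$ decays faster than any exponential. Nevertheless, for the target (3) with $S=\{1\}$ and large $\gamma$, the second activation never fits the lowest nonzero frequency. Spectral decay alone therefore does not determine the order of fitting.

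The example also bears on early stopping. Regard the first label in (3) as corrupted. By (4), the output on the clean samples is nearly constant throughout the plateau. No stopping time in this period recovers the sine wave, although the corruption is memorized in time $O(1)$.

The results have several limits.

- They concern gradient flow on a finite 1-d grid, as opposed to Adam or a population loss.
- The threshold $\gamma_0$ comes from a compactness argument. It depends on the data and on $K$, and may be very large.
- Theorem 3 gives a loss decrease independent of $\gamma$. It does not show that $g$ is eventually fitted completely.

The theorems of Xu et al., which are instantaneous statements about the Fourier transform on the whole line, are not contradicted.

## 6 Related work

Low-frequency bias was documented by Xu et al. (2019) and Rahaman et al. (2019). It has been proved in kernel regimes (Basri et al., 2019; Cao et al., 2019) and, under comparison conditions, for linear approximation classes (Wang and Gu, 2026). For nonlinear training with bounded trajectories, Luo et al. (2019) bound the share of the loss decrease due to high frequencies. Such a bound does not order relative errors.

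Known departures from the usual behavior involve removing biases (Basri et al., 2019), nonuniform inputs (Basri et al., 2020), or a Sobolev loss (Yu et al., 2022). Experiments also show a loss of order under large initialization (Xu et al., 2019) and non-monotone behavior late in training (Zhang et al., 2020). We know of no earlier proof of a reversed order for a fully trained tanh network with evenly spaced samples, squared loss and small initial input weights.

The idea that units move independently while the output is small is due to Maennel et al. (2018). The closest dynamical result is that of Boursier and Flammarion (2025). They show that, on three data points, a small-initialization ReLU network of any width can converge to the linear least-squares fit. There the network keeps the linear trend. Here it keeps the outlier and misses the smooth component.

Plateaus caused by coinciding units go back to Fukumizu and Amari (2000). Logarithmic weight growth under exponential tails is familiar from Soudry et al. (2018). Wang and Yang (2027) use a slow separation of tanh units to compare finite and infinite widths.

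## Appendix A. Proof of Theorem 2

Positive constants $c,C$ may change from line to line and never depend on $\gamma$ or $t$. In this appendix they do not depend on $m$ either. We write $A\asymp B$ for $cB\le A\le CB$. The flow (1) exists for all $t\ge0$, because $|\theta(t)-\theta(0)|^2\le\gamma^2m\,tL(0)$.

Let $\chi(v)=\sigma'(v)/\sigma'(0)$, which is nonincreasing on $[0,\infty)$ and tends to $0$. Log-concavity, followed by integration in $u$, gives
$$\sigma'(u+v)\le\chi(v)\sigma'(u),\qquad 1-\sigma(u+v)\le\chi(v)(1-\sigma(u))\qquad(u,v\ge0). \tag{5}$$
Log-concavity also shows that $J(u)=\int_0^\infty\sigma'(u+v)/\sigma'(u)\,dv$ is nonincreasing.

### A.1 A single unit

**Lemma 1.** *Assume (H).*

*(a) The set $U$ is open, has full measure, and contains $\{a\neq0,\ F\ge0\}$.*

*(b) For compact $K\subset U$ there is $M$ with the following property. For every $R$ and all sufficiently large $\tau$, every solution of (2) starting in $K$ satisfies $a>1$, $w>R$ and $|b|<M-1$, after replacing $\theta$ by $-\theta$ if necessary.*

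*Proof.* Since $xf(x)>0$ and $|x|\ge\xi$ on $X$,
$$\partial_w\varphi>0,\qquad|\partial_b\varphi|\le\partial_w\varphi/\xi. \tag{6}$$
For $w,b>0$, keep only $x=-\xi$ among the negative samples. This gives
$$\partial_b\varphi\le\|f\|_\infty\,\sigma'(\xi w+b)-\tfrac1n\sigma'(|\xi w-b|).$$
The two arguments differ by $2\min(\xi w,b)$. By (5), and the same reasoning for $b<0$, there is $M_0>0$ such that
$$b\,\partial_b\varphi<0\qquad\text{whenever }\xi w\ge M_0\text{ and }|b|\ge M_0. \tag{7}$$

Let $Z(\lambda)$ solve $Z'=\nabla\varphi(Z)$. Its $w$-coordinate increases. If that coordinate stayed bounded, (6) would make $Z$ converge to a point with $\partial_w\varphi=0$, which is impossible. So $w\to\infty$, and $b$ stays bounded by (7). Hence the strictly increasing function $\varphi(Z(\lambda))$ tends to $\langle f,s\rangle=1$ as $\lambda\to+\infty$. Since $\varphi$ is odd, it tends to $-1$ as $\lambda\to-\infty$.

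A solution of (2) has the form $(w,b)=Z(\lambda(\tau))$, where
$$\lambda(0)=0,\qquad\lambda'=a,\qquad\lambda''=\varphi(Z(\lambda)).$$

(a) Openness follows from continuous dependence on initial data. If $a\ne0$, then $\nabla F\ne0$ by (6), so $F$ increases strictly. This gives the stated inclusion.

Along a solution outside $U$ we have $(a^2)'=2F\le0$, so $a$ has a limit. A nonzero limit $a_\infty$ would give $\lambda\to\pm\infty$ with the sign of $a_\infty$, and then $F\to|a_\infty|>0$. Hence $a\to0$.

Now take two solutions with the same initial $(w,b)$ and with $\tilde a(0)>a(0)$. Since $\varphi\circ Z$ increases, $\tilde\lambda-\lambda$ is positive and convex for $\tau>0$. Thus $\tilde a-a\ge\tilde a(0)-a(0)$ for all $\tau\ge0$, and the two solutions cannot both lie outside $U$. Each line parallel to the $a$-axis therefore meets the complement of $U$ at most once. Fubini's theorem finishes (a).

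(b) The open set $V=\{a>0,\ \varphi>0,\ \xi w>M_0\}$ is forward invariant. Once $F>0$, both $|a|$ and $|\varphi|$ increase, so every solution in $U$ enters $V$ or $-V$. By compactness, all solutions from $K$ have done so by a common time. Up to sign, they then lie in a compact subset of $V$.

From that time on, $a\ge c$ and $a'\ge c$, and $|b|$ is uniformly bounded by (7). Since $\partial_w\varphi$ has a positive lower bound on compact sets, $a$ and $w$ tend to infinity uniformly. ∎

### A.2 Saturated units

A bar denotes the average over $j$. Set
$$\alpha_j=a_j/\gamma,\quad r=f-h,\quad\eta_j=s-\sigma(w_jx+b_j),\quad q_j=\langle r,\eta_j\rangle,\quad p=1-\bar\alpha,\quad v=\overline{\alpha\eta}.$$
The flow (1) gives the exact identities
$$r=g+ps+v,\qquad\dot\alpha_j=p+\langle v,s\rangle-q_j,\qquad\dot p=-p-\langle v,s\rangle+\bar q, \tag{8}$$
$$(\dot w_j,\dot b_j)=\gamma^2\alpha_j\,\langle r,(x,1)\,\sigma'(w_jx+b_j)\rangle. \tag{9}$$
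Let $\mu_j^\pm=\xi w_j\pm b_j$ and $D=\max_j\alpha_j-\min_j\alpha_j$.

**Lemma 2.** *Let $M$ be sufficiently large and $\zeta>0$ sufficiently small, in terms of $\sigma,X,f$. Put $u_j=\xi w_j-M$. Suppose that at a time $t_0\le\zeta$, all units satisfy*
$$0<\alpha_j<\zeta,\qquad|b_j|<M,\qquad1-\sigma(u_j)<\zeta.$$
*Let $t_1\le\infty$ be the first later time at which $D=1/4$. Then $t_1>1$, and the following hold on $[t_0,t_1)$, with constants depending only on $\sigma,X,f$.*

*(a) $|b_j|<M$ and $\|h-(1-e^{-t})s\|_\infty\le C\zeta$.*

*(b) For $t\le1$, we have $(t-t_0)/4\le\alpha_j\le1$ and $D\le C\zeta$. For $t\ge1$, we have $1/3\le\alpha_j\le4/3$.*

*(c) $\dot u_j\asymp\gamma^2\alpha_j\sum_\pm\sigma'(\mu_j^\pm)$ and $q_j\asymp\sum_\pm(1-\sigma(\mu_j^\pm))$.*

*Proof.* Work on the maximal initial subinterval of $[t_0,t_1)$ on which, for all $j$,
$$0<\alpha_j<2,\qquad|b_j|<M,\qquad1-\sigma(u_j)<\zeta. \tag{10}$$
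There $\|\eta_j\|_\infty\le\zeta$ and $\|r\|_\infty\le\|f\|_\infty+2$, so $v$ and $q_j$ are $O(\zeta)$. By (8),
$$p=e^{-t}+O(\zeta),\qquad\dot\alpha_j=e^{-t}+O(\zeta).$$
This gives the estimate in (a), and (b) for $t\le1$. For $t\ge1$, (b) follows from $\bar\alpha=1-e^{-t}+O(\zeta)$ and $D\le1/4$.

At $x=\pm\xi$, condition (H) gives
$$sr=|f|-1+e^{-t}+O(\zeta)\ge c.$$
Split each sum in (9), and the sum defining $q_j$, into its parts over $x>0$ and $x<0$. By (5), the terms with $|x|\ge3\xi$ are at most $C\chi(2\xi w_j)$ times the term at the corresponding point $\pm\xi$, in absolute value. This factor tends to $0$ with $\zeta$. So each part has the sign and order of its innermost term. This proves (c), and also
$$\dot b_j=\gamma^2\alpha_j\big(R_+\sigma'(\mu_j^+)-R_-\sigma'(\mu_j^-)\big),\qquad R_\pm\asymp1.$$

At $b_j=M$, (5) gives $\sigma'(\mu_j^+)\le\chi(2M)\sigma'(\mu_j^-)$, so $\dot b_j<0$ for large $M$. Likewise $\dot b_j>0$ at $b_j=-M$. Finally, $u_j$ increases by (c), and (b) keeps $\alpha_j$ inside $(0,2)$. Thus no condition in (10) can fail before $t_1$. ∎

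### A.3 Completion of the proof

Take $M$ large enough for Lemmas 1(b) and 2. Take $\zeta$ small enough for Lemma 2, with $C\zeta\le\min(\varepsilon,1/8)$.

In the time $\tau=\gamma t$, each unit obeys (2) with $f$ replaced by $f-h$, and $\|h\|_\infty\le\max_j|a_j|/\gamma$. On any fixed interval $[0,\tau_0]$, Grönwall's inequality bounds all parameters uniformly in $m$ and in $\gamma\ge1$. Hence $h=O(1/\gamma)$ there. A second use of Grönwall's inequality shows that each unit stays within $O(1/\gamma)$ of its single-unit solution.

Replacing $\theta_j$ by $-\theta_j$ changes neither $h$ nor the equations. By Lemma 1(b), for any sufficiently large fixed $\tau_0$ and all large $\gamma$, Lemma 2 therefore applies at $t_0=\tau_0/\gamma$. Moreover, $u_j(t_0)$ is bounded independently of $\gamma$ and $m$. On $[0,t_0]$, both $h$ and $1-e^{-t}$ are $O(1/\gamma)$. So (4) holds on $[0,t_1)$.

It remains to bound $t_1$. Since $\mu_j^\pm\ge u_j$ and $J$ is nonincreasing, Lemma 2 gives
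$$0<\dot u_j\le C\gamma^2\sigma'(u_j)\quad(t\ge t_0),\qquad 0<q_j\le C\gamma^{-2}J(u_j)\,\dot u_j\quad(t\ge1).$$
Suppose $t_1<\infty$. Integrating $\dot\alpha_i-\dot\alpha_j=q_j-q_i\le q_j$ from $1$ to $t_1$ gives
$$\tfrac14\le\tfrac18+C\gamma^{-2}\max_j\Psi(u_j(t_1)).$$
So some unit has $\Psi(u_j(t_1))\ge2c_0\gamma^2$, for a constant $c_0>0$. If $\Psi$ is bounded, this is impossible for large $\gamma$.

Otherwise, put $u_*=\Psi^{-1}(c_0\gamma^2)$, which exceeds $u_j(t_0)$ for large $\gamma$. Once $u_j\ge u_*$, the derivative of $\Psi(u_j)$ is at most $CJ(0)\gamma^2\sigma'(u_*)$. A further increase by $c_0\gamma^2$ therefore takes time at least $c/\sigma'(u_*)$. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* For (3), we have $g=\psi-2\psi(\xi)/(n-2)$ and $\psi(\xi)>0$. Hence
$$\|g\|_\infty\le\tfrac12+\tfrac13<1,\qquad g(\xi)=\tfrac{n-4}{n-2}\psi(\xi)>0,\qquad g(-\xi)=-\tfrac n{n-2}\psi(\xi)<0.$$
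Since $\psi$ sums to zero on $X$, we also have $n\langle g,s\rangle=\sum_xg(x)-2g(-\xi)=0$. This verifies (H).

For $1\le k\le n/2$,
$$\hat s(k)=-\frac2ne^{\mathrm ik\xi},\qquad\hat g(k)=-\frac{\mathrm i}{4|S|}\mathbf 1_{k\in S}.$$
For $k\in S$ both imaginary parts are negative, so $|\hat f(k)|\ge1/(4|S|)$.

Apply Theorem 2 with tolerance $\varepsilon'=\varepsilon/(2n)$. For tanh, $J=1/(1+\tanh u)\le1$ on $[0,\infty)$, so $T\ge c\cosh^2(c\gamma^2)$. Before time $T$,
$$|\hat h(k)-(1-e^{-t})\hat s(k)|\le\varepsilon'.$$
For $k\notin S$ this gives $\Delta_F(k)\le e^{-t}+n\varepsilon'/2$. For $k\in S$ it gives $\Delta_F(k)\ge1-4|S|(2/n+\varepsilon')$.

Now let $S=\{1\}$. The bound on $e_{\rm high}$ follows from the bounds on $\Delta_F$. Since $\Pi g=g$, $\langle g,s\rangle=0$ and $\|g\|^2\ge1/8$,
$$e_{\rm low}\ge\frac{\langle f-h,g\rangle}{\|g\|\,\|f\|}\ge\frac{\|g\|-\varepsilon'}{\sqrt{1+\|g\|^2}}\ge\frac13-\varepsilon. \qquad∎$$

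*Proof of Proposition 1.* We have $\langle f,1\rangle>0$, so $F(a_j,0,b_j)>0$. This gives the first assertion.

Summing a differentiated geometric series gives the transform of the identity function,
$$\hat x(k)=\mathrm i\,\xi e^{2\mathrm ik\xi}/\sin k\xi\qquad(1\le k\le n/2).$$
Put $G_k=\operatorname{Re}\big(\overline{\hat f(k)}\,\hat x(k)\big)$, where the bar here is complex conjugation. For $n\ge18$ we have $\cos2\xi>16/n$. So for $2\le k\le n/2$,
$$|G_1|\ge\frac\xi{\sin\xi}\Big(\frac{\cos2\xi}4-\frac2n\Big)>\frac\xi{\sin\xi}\cdot\frac2n\ge|G_k|.$$

Expand $\sigma(w_jx+b_j)$ and its parameter derivatives in $w_j$. Constants have no component at $k\neq0$, so $\hat h(k)=O(\delta)$ and
$$\frac{\partial L(k)}{\partial\vartheta}=-\frac{c_\vartheta}{\gamma m}\big(G_k+O(\delta)\big).$$
Here $c_\vartheta$ equals $w_j\sigma'(b_j)$, $a_j\sigma'(b_j)$ or $a_jw_j\sigma''(b_j)$, for $\vartheta=a_j$, $w_j$ or $b_j$ respectively. These factors are nonzero and independent of $k$. ∎

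## Appendix C. Proof of Theorem 3

Constants may now depend on $m$ and on the initialization. Since $L$ decreases, $r$ is bounded uniformly in $t$ and $\gamma\ge1$. Put $\Lambda=4\xi^2\gamma^2$. By (8),
$$L-\tfrac12\|g\|^2=\langle g,v\rangle+\tfrac12\|ps+v\|^2. \tag{11}$$

**Reduced equations.** Let $g_\pm=|f(\pm\xi)|-1>0$, and define
$$Q_j=\frac2n\sum_\pm g_\pm e^{-2\mu_j^\pm},\qquad P_j=\frac1{Q_j},\qquad\beta_j=2b_j-\frac12\log\frac{g_+}{g_-},\qquad\omega_j=Q_j+\|r-g\|_\infty.$$
Then $Q_j$ is a constant multiple of $e^{-2\xi w_j}\cosh\beta_j$. Its gradient in $(w_j,b_j)$ is $\nabla Q_j=Q_j(-2\xi,\,2\tanh\beta_j)$.

Suppose $Q_j$ is small. Then both $\mu_j^\pm$ are large, and the samples with $|x|\ge3\xi$ carry an extra factor at most $e^{-4\xi w_j}=O(Q_j^2)$. Use $1-\tanh u=2e^{-2u}(1+O(e^{-2u}))$ and $\tanh'u=4e^{-2u}(1+O(e^{-2u}))$. We obtain
$$\|\eta_j\|_\infty=O(Q_j),\qquad\langle g,\eta_j\rangle=Q_j(1+O(Q_j)),\qquad q_j=Q_j(1+O(\omega_j)). \tag{12}$$
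Equation (9) becomes $(\dot w_j,\dot b_j)=-\gamma^2\alpha_j(\nabla Q_j+O(\omega_jQ_j))$. Therefore
$$\dot P_j=4\gamma^2\alpha_j\big(\xi^2+\tanh^2\beta_j+O(\omega_j)\big),\qquad\dot\beta_j=-4\gamma^2\alpha_jQ_j\big(\tanh\beta_j+O(\omega_j)\big). \tag{13}$$
These estimates need neither a bound on $b_j$ nor a sign of $\alpha_j$.

**Step 1: at time 1 the output weights differ by order $1/\gamma$.** Consider a solution of (2) in $U$, with its sign chosen as in Lemma 1(b). For large $\tau$, the bias is bounded, so
$$a'=\varphi=1-O(e^{-2\xi w}),\qquad(e^{2\xi w})'\ge ca.$$
Hence $e^{2\xi w}\ge c\tau^2$, and $A(\theta)=\lim_{\tau\to\infty}(|a(\tau)|-\tau)$ exists. It is a measurable function on $U$.

The time-$\tau$ map of (2) is a diffeomorphism taking $\{A=y\}$ onto $\{A=y+\tau\}$. If one level set had positive measure, uncountably many disjoint sets would have positive measure. So all level sets are null. By Fubini's theorem, for almost every initialization the units lie in $U$ and the numbers $A_j=A(\theta_j(0))$ are distinct. Label them so that $A_1<\dots<A_m$.

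Use the construction of Section A.3. For tanh, Lemma 2(c) reads
$$\tfrac d{dt}e^{2u_j}\asymp\gamma^2\alpha_j,\qquad q_j\asymp Q_j\asymp e^{-2u_j}, \tag{14}$$
with constants independent of $\zeta$ and $\tau_0$. Since $e^{2u_j(t_0)}\ge1/\zeta$, Lemma 2(b) gives
$$\gamma\int_{t_0}^1q_j\,dt\le C\gamma\int_0^\infty\frac{dt}{\zeta^{-1}+\gamma^2t^2}\le C\sqrt\zeta.$$
So $a_j-a_i$ changes by at most $C\sqrt\zeta$ on $[t_0,1]$. At $t_0$, it is arbitrarily close to $A_j-A_i$ if $\tau_0$ and then $\gamma$ are large. Fix $\zeta$ small and $\tau_0$ large. With $D_{ij}=\alpha_j-\alpha_i$, we get
$$D_{ij}(1)\asymp1/\gamma\qquad(i<j).$$

**Step 2: the differences grow to order one.** On $[1,t_1)$, (14) gives $Q_j\asymp1/(\gamma^2t)$. By (8),
$$|p|+|\dot\alpha_j|\le C\Big(e^{-t}+\frac1{\gamma^2t}\Big),\qquad\omega_j\le\frac Ct.$$
Since $\beta_j$ is bounded, (13) gives $\frac d{dt}|\beta_j|\le-c|\beta_j|/t+C/t^2$ almost everywhere. Thus $\beta_j=O(t^{-c})$ and $\dot P_j=\Lambda\alpha_j(1+O(t^{-c}))$.

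Integration by parts gives $\int_1^t\alpha_j=t\alpha_j(t)+O(1+t/\gamma^2)$. Let $t_*=\exp(\sqrt\gamma)$. For $t_*\le t<t_1$, it follows that
$$P_j=\Lambda t\alpha_j\,(1+O(\gamma^{-2})),\qquad q_j=\frac{1+O(\gamma^{-2})}{\Lambda t\alpha_j}. \tag{15}$$

Between times $1$ and $t_*$, each $D_{ij}$ changes by $O(\gamma^{-3/2})$. So $t_1>t_*$ and $D_{ij}(t_*)\asymp1/\gamma$. In the time $\ell=\Lambda^{-1}\log t$, equations (8) and (15) give
$$\frac{dD_{ij}}{d\ell}=\frac{D_{ij}}{\alpha_i\alpha_j}+O(\gamma^{-2}).$$
Since $\alpha_i\alpha_j\le16/9$, we have $d\log D_{ij}/d\ell\ge1/2$ throughout. In particular $t_1<\infty$. Also $\alpha_j=1+O(D+\gamma^{-2})$, so
$$\frac{d\log D_{ij}}{d\ell}=1+O\Big(D+\frac1{\gamma^2D_{ij}}\Big).$$
Both error terms have bounded integrals, because the differences grow at least exponentially in $\ell$ and lie between $c/\gamma$ and $1/4$. Hence $\log D_{ij}=\ell-\log\gamma+O(1)$. For some $c_1>0$, we conclude that
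$$\log t_1=\Lambda(\log\gamma+O(1)),\qquad D_{1j}(t_1)\ge2c_1\quad(j\ge2). \tag{16}$$

At $t_1$ all $\alpha_j$ are positive, so (11) and (12) give $L(t_1)>\frac12\|g\|^2$. As $L$ decreases, the same holds at all earlier times. Since (4) holds before $t_1$, the assertion about $T_-$ follows.

**Step 3: the smallest output weight reaches zero.** Continue from $t_1$ for as long as
$$|p|<1,\qquad\alpha_j>0,\quad Q_j<1/t_1\quad(\text{all }j),\qquad D_{1j}>c_1\quad(j\ge2).$$
On this interval $\alpha_j\le2m$. By (8) and (12), $p$ and $\omega_j$ are $O(1/t_1)$. By (13), $\beta_j$ remains $O(t_1^{-c})$, and
$$\dot P_j=\Lambda\alpha_j(1+O(t_1^{-c}))>0.$$
Integrating from the values given by (15) and (16), we find a constant $c_2>0$ such that
$$c\gamma^2t\le P_j-P_1\le P_j\le C\gamma^2t,\qquad Q_j\le(1-2c_2)Q_1\qquad(j\ge2). \tag{17}$$
Thus $\dot D_{1j}=q_1-q_j\ge c/(\gamma^2t)$. The only condition that can fail is therefore $\alpha_1>0$. Since $D_{1j}\le2m$, it fails at a time
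$$t_2\le t_1e^{C\gamma^2}.$$
At $t_2$ we have $\alpha_1=0$, $\alpha_j\ge2c_1$ for $j\ge2$, $p=O(1/t_1)$, all $Q_j\le1/t_1$, and (17).

**Step 4: that unit lowers the loss.** Fix a small $\varepsilon_0>0$. The constants below do not depend on it, and $\gamma$ is taken large after it is fixed. Put $\nu=\gamma/t_1$, which by (16) is smaller than every power of $1/\gamma$. Define
$$N(t)=\int_{t_2}^t(q_1-\bar q),\qquad\text{so that}\qquad\alpha_1=-N-p+p(t_2)$$
by (8). Let $[t_2,t_3)$ be the maximal interval on which
$$(1+|\alpha_1|)Q_1<\varepsilon_0 \tag{18}$$
and, for all $j\ge2$,
$$|p|<1,\quad Q_j<2/t_1,\quad Q_j<(1-c_2)Q_1,\quad\alpha_j>c_1,\quad t<\gamma^3t_2,\quad|N|<\gamma. \tag{19}$$

On this interval all $\alpha_j$ are $O(\gamma)$, so
$$v=\alpha_1\eta_1/m+O(\nu). \tag{20}$$
By (8) and (12), the quantities $v$, $p$ and $\omega_j$ are $O(\varepsilon_0)$. For small $\varepsilon_0$, it follows that $q_j\asymp Q_j$ and
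$$\dot N=\frac1m\sum_{j\ge2}(q_1-q_j)\asymp Q_1.$$
In particular $N\ge0$ and $\alpha_1\le C\varepsilon_0$. Since $0<\langle\eta_1,s\rangle\le CQ_1$, we obtain
$$\dot p+p=\big(q_1-\alpha_1\langle\eta_1,s\rangle\big)/m+O(\nu)\ge-C\nu.$$
Hence $p\ge-C\nu$. Together with (13), this gives
$$-N-1\le\alpha_1\le-N+C\nu,\qquad\frac{d\log Q_1}{dN}=-\gamma^2\rho(t)\,\alpha_1,\quad\rho(t)\asymp1. \tag{21}$$

We now check that no condition in (19) can end the interval. We already have $p=O(\varepsilon_0)$.

- By (21), $Q_1$ can decrease only while $N\le C\nu$. Hence $Q_1\ge Q_1(t_2)e^{-C\gamma^2\nu^2}$. The other $Q_j$ decrease. By (17) at $t_2$, both conditions on $Q_j$ hold with room to spare.

- For $j\ge2$, (13) and (17) give $P_j\ge c\gamma^2t$. Since $\dot\alpha_j+\dot p=\bar q-q_j\ge-q_j$, we get $\alpha_j\ge2c_1-C\varepsilon_0-C\gamma^{-2}\log\gamma\ge3c_1/2$.

- The first item gives $P_1\le C\gamma^2t_2$. So for $t\ge2t_2$ we have $N\ge c/\gamma^2$, hence $\alpha_1\le-c/\gamma^2$ and $\dot P_1\le-c$. As $P_1>0$, this forces $t_3\le C\gamma^2t_2$.

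- For $N\ge1$, (21) gives $d\log Q_1/dN\ge c\gamma^2$. Also $c/(\gamma^2t_2)\le Q_1\le1$ and $\log t_2=O(\gamma^2\log\gamma)$. Hence $N\le C\log\gamma$.

Thus $t_3$ is finite, and equality holds in (18) at $t_3$.

Suppose that $\alpha_1(t_3)>-1$. Then (21) gives $N\le2$ and $|\alpha_1|\le3$ on the whole interval. It also gives $Q_1(t_3)\le e^{C\gamma^2}/t_1$, which tends to $0$ by (16). This contradicts equality in (18). Therefore $\alpha_1\le-1$ at $t_3$, and so $\alpha_1Q_1\le-\varepsilon_0/2$.

Substituting (12) and (20) into (11) gives
$$L(t_3)-\tfrac12\|g\|^2\le-\frac{\varepsilon_0}{4m}+C\varepsilon_0^2+C\nu\le-\frac{\varepsilon_0}{8m},$$
for $\varepsilon_0$ small and $\gamma$ large. Finally, $\log t_3\le\log t_1+C\gamma^2\le\Lambda(\log\gamma+C)$. Since $L$ decreases, the assertion about $T_+$ holds with $\kappa=\varepsilon_0/(8m)$. ∎
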